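\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\jump}{\mathsf{jump}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Fixed Time Limits Break the Monte Carlo Exploring Starts Algorithm Beyond Diameter $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample guarantee of Chen, Ross and Youssef for Monte Carlo Exploring Starts (MCES) requires every policy to terminate, and they propose to remove this assumption by capping the length of episodes. We show that a fixed cap does not achieve this, however large it is. Consider stochastic shortest path problems with unit costs and $S$ states, in which the optimal expected time to the goal is at most $D$. If $D>e$, the capped algorithm needs $e^{\Omega(S)}$ iterations in the worst case, for every cap and every batch size. If $D<e$, it finds an optimal policy after polynomially many episodes. Among all scale families of random caps, only the memoryless one makes policy iteration converge for every $D$, and for this family we give a polynomial sample bound that allows improper policies. Finally, when every policy has expected episode length at most $W$, the fixed cap that policy iteration needs is $W\log D+\gO(W)$ at a constant suboptimality gap.
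\end{abstract}

\section{Introduction}
Monte Carlo methods in reinforcement learning evaluate a policy by running it until the episode ends. In goal-reaching tasks such as navigation, a poor policy may never reach the goal, so implementations stop an episode after a prescribed number of steps. This time limit is usually regarded as harmless once it is much longer than the episodes of a good policy.

Monte Carlo Exploring Starts (MCES) \citep{sutton2018} is a simple setting in which to test this belief. \citet{chen2024} studied a batched version for the stochastic shortest path problem (SSPP). It estimates the action values of the current policy from fresh episodes and then switches to a greedy policy. Their bound for finding an exactly optimal policy is $\tilde\gO(SAK^3/\Delta^2)$ episodes. Here $S$ and $A$ count states and actions, $K$ bounds the typical episode length of \emph{every} policy, and $\Delta$ is the smallest action gap of any policy. One slow policy makes $K$ large, and one non-terminating policy makes it infinite. The first future direction they list is to remove this restriction by bounding the length of the sampled trajectories. One would then hope to replace $K$ by the diameter $D$, the largest expected time to the goal under a fastest policy.

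In this paper we determine how far this proposal can go when each step costs one. Our main result is a threshold at $D=e$. For any $D>e$ and any sufficiently large time limit $T$, we construct an MDP on which the algorithm keeps producing policies with expected episode length at least $T/2$. This lasts for exponentially many iterations, whatever the batch size (Theorem~\ref{thm:lower}). For $D<e$ the algorithm succeeds with polynomially many episodes (Theorem~\ref{thm:upper}).

We then ask which modifications help. A geometrically distributed time limit works for every $D$ (Theorem~\ref{thm:upper}). Every other scale family of distributions admits a counterexample of bounded size, even if time-outs are penalized (Theorem~\ref{thm:memoryless}). If the limit must be deterministic, it has to grow with the episode length of the slowest policy, and we find the required length with its leading constant (Theorem~\ref{thm:length}).

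\section{Related Work}
\citet{tsitsiklis2002} proved that a version of MCES with uniform updates converges in discounted problems, and \citet{chen2018} and \citet{liu2021} extended the argument to the SSPP. Counterexamples to convergence were given by \citet[Example 5.12]{bertsekas1996}, \citet{wang2022} and \citet{oliviers2026}. These examples exploit unequal update frequencies. The algorithm of \citet{chen2024} excludes that mechanism by updating all state-action pairs together. Our examples also use synchronous updates, and the cycles in them persist under exact evaluation.

Improper policies are not a statistical obstacle when costs are bounded away from zero. With a generative model, \citet{tarbouriech2021} gave a polynomial sample bound and \citet{chen2023} found the minimax rate. The latter paper, which \citet{chen2024} cite for the idea of truncation, reduces the SSPP to a finite-horizon problem. In such a problem the policy may depend on time, whereas MCES keeps a single stationary policy.

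\citet{pardo2018} pointed out that a time limit which the agent cannot observe violates the Markov property, and showed experimentally that it can impair learning. \citet{poiani2023} studied how to distribute a sampling budget over truncated trajectories in discounted problems. Truncated rollouts with a terminal cost approximation are discussed by \citet{bertsekas2024}. For the SSPP with positive costs, \citet{hansson2026} showed that a policy which is nearly greedy for an accurate approximation of the optimal value is proper and nearly optimal. Lemma~\ref{lem:improve}(c) below is a drift argument of the same kind.

A random time limit acts as a discount function, and a geometric one gives ordinary discounting \citep[Section 5.3]{puterman1994}. The time inconsistency of other discount functions goes back to \citet{strotz1955}. The closest example to ours that we know is due to \citet{cao2026}, who found an orbit of period two for entropy-regularized policy iteration under a particular non-exponential discount function. Time inconsistency alone does not settle our question. We hold the diameter and the gap fixed while the time limit grows, so the optimal policy is evaluated almost without bias. Indeed, a fixed limit is time inconsistent and yet works for all $D<e$. To our knowledge, the threshold, the exponential lower bound and the characterization in this regime are new.

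\section{Preliminaries}
\subsection{Markov Decision Processes (MDPs)}
We consider finite MDPs with a set $\gS'$ of $S$ non-terminal states, an absorbing goal $\tilde s$, at most $A$ actions at each state, and transition probabilities $p(s'|s,a)$. Policies are deterministic and stationary. Let $P_\pi$ be the transition matrix of $\pi$ restricted to $\gS'$, and let $\tau_s^\pi$ be the time to reach the goal from $s$, with $\tau^\pi_{\tilde s}=0$. A policy is \emph{proper} if these times are almost surely finite. We assume only that some proper policy exists.

\citet{chen2024} maximize nonnegative rewards. Since an improper policy could then collect infinite reward, we use the usual cost formulation of the SSPP, and we take its simplest case: every step before the goal costs one. Functions on $\gS'$ are extended by zero at $\tilde s$, vector inequalities are componentwise, and logarithms are natural.

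\subsection{Value Functions and Suboptimality Gaps}
Let $v_\pi(s):=\E\tau^\pi_s$, $v_\star:=\min_\pi v_\pi$ and $q_\star(s,a):=1+\sum_{s'}p(s'|s,a)v_\star(s')$. By \citet{bertsekas1991}, $v_\star$ is the unique solution of the Bellman equation $v(s)=\min_a\{1+\sum_{s'}p(s'|s,a)v(s')\}$, and a policy is optimal if and only if it attains this minimum everywhere. We write $P_\star$ for the matrix of an optimal policy, so that $v_\star=1+P_\star v_\star$.

The \emph{diameter} is $\|v_\star\|_\infty$. The \emph{suboptimality gap} $\Delta_\star$ is the smallest positive value of $q_\star(s,a)-v_\star(s)$. Because $v_\pi(s)\ge q_\star(s,\pi(s))$,
\begin{equation}\label{eq:gap}
\|v_\pi-v_\star\|_\infty<\Delta_\star\quad\Longrightarrow\quad\pi\text{ is optimal}.
\end{equation}
For $D\ge1$ and $g\in(0,1]$, let $\gM(D,g)$ be the class of MDPs with diameter at most $D$ and $\Delta_\star\ge g$.

\subsection{Cutoffs}
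A \emph{cutoff} is a nonnegative integer random variable $\kappa$ with finite mean, drawn independently for each episode. An episode from $(s,a)$ moves to $s'\sim p(\cdot|s,a)$ and then follows $\pi$ for at most $\kappa$ further steps. A penalty $F\ge0$ is added if it times out. We omit the cost of the first step, which is common to all actions, so the observed return is
\[
R:=\min(\tau^\pi_{s'},\kappa)+F\,\mathbf 1\{\tau^\pi_{s'}>\kappa\}.
\]
With $\phi(t):=\E\min(t,\kappa)+F\,\sP(t>\kappa)$, define
\[
J_\pi(s):=\E\phi(\tau_s^\pi),\qquad Q_\pi(s,a):=\E R=\sum_{s'}p(s'|s,a)J_\pi(s'),\qquad d_\pi:=J_\pi-P_\pi J_\pi .
\]
Thus $d_\pi(s)=\E[\phi(\tau^\pi_s)-\phi(\tau^\pi_s-1)]\ge0$ is the price that the truncated return assigns to one step. We take $F=0$ except in Section~\ref{sec:other}. In that case
\begin{equation}\label{eq:d}
J_\pi\le v_\pi\qquad\text{and}\qquad d_\pi(s)=\sP(\tau_s^\pi\le\kappa).
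\end{equation}
The \emph{fixed cutoff} $T$ is $\kappa=T$ for an integer $T\ge1$. The \emph{geometric cutoff} with mean $T\ge1$ has $\sP(\kappa\ge t)=\gamma^t$, where $\gamma:=T/(T+1)$.

\section{Finite Sample Analysis of MCES with Cutoffs}
\subsection{Main Results}
Algorithm~\ref{alg:mces} is the algorithm of \citet{chen2024} with truncated episodes. Ties may be broken by any rule based on the observed returns and independent randomness. By \emph{exact iteration} we mean the same procedure with $\hat Q$ replaced by its expectation $Q_{\pi_k}$.

\begin{algorithm}[htbp]
\caption{MCES with a Cutoff}\label{alg:mces}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L,N\in\mathbb N$, a cutoff, an initial policy $\pi_0$
\FOR{$k=0,\dots,L-1$}
\FOR{each state-action pair $(s,a)$}
\STATE $\hat Q(s,a)\leftarrow$ average return of $N$ independent truncated episodes from $(s,a)$ under $\pi_k$
\ENDFOR
\STATE Choose $\pi_{k+1}(s)\in\argmin_a\hat Q(s,a)$ for every $s\in\gS'$
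\ENDFOR
\STATE \textbf{Output:} $\pi_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
For every $D>e$ there are $A,S_0,T_0\in\mathbb N$ and $c>0$ with the following property. For all $S\ge S_0$ and $T\ge T_0$ there are an MDP in $\gM(D,1/2)$, with $S$ states and at most $A$ actions per state, and an initial policy, such that Algorithm~\ref{alg:mces} with the fixed cutoff $T$ satisfies
\[
\sP\big(\|v_{\pi_L}\|_\infty\ge T/2\big)\ge1-Le^{-cS}\qquad\text{for all }N,L\ge1 .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
For every $D>e$ there are $A\in\mathbb N$ and $g,c>0$ such that the following holds for all large $S$. Suppose that, for some $N$, $L$ and fixed cutoff $T$, Algorithm~\ref{alg:mces} returns an optimal policy with probability at least $1/2$, from every initial policy, on every MDP in $\gM(D,g)$ with $S$ states and at most $A$ actions per state. Then $L\ge e^{cS}/2$.
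\end{corollary}

The next theorem shows that the constant $e$ cannot be lowered, and that a geometric cutoff avoids the problem. Put
\[
\Lambda:=\begin{cases}e/(e-1)&\text{for a fixed cutoff},\\ 1&\text{for a geometric cutoff},\end{cases}
\qquad\qquad \zeta:=1-\Lambda\Big(1-\frac1D\Big).
\]
For a fixed cutoff, $\zeta>0$ exactly when $D<e$. For a geometric cutoff, $\zeta=1/D$.

\begin{theorem}\label{thm:upper}
Use a fixed cutoff $T$ with $D<e$, or a geometric cutoff of mean $T$ with any $D$. There is an absolute constant $C$ such that, if $\delta\in(0,1)$ and
\[
T\ge\frac{250D}{\zeta g},\qquad L\ge\frac{7\log T}{\zeta},\qquad N\ge\frac{CT^2}{\zeta^2}\log\frac{2SAL}{\delta},
\]
then on every MDP in $\gM(D,g)$ and from every initial policy, Algorithm~\ref{alg:mces} returns an optimal policy with probability at least $1-\delta$. Under exact iteration, $\pi_L$ is optimal.
\end{theorem}

In particular, a geometric cutoff finds an optimal policy after $\tilde\gO(SAD^7/g^2)$ episodes of expected length $\gO(D^2/g)$. Neither $K$ nor the all-policy gap $\Delta$ appears. So on the class in Corollary~\ref{cor:lower}, the number of episodes is nearly linear in $S$ with a geometric cutoff and exponential in $S$ with a fixed one.

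The proofs use six lemmas, all proved in Appendix~\ref{app:proofs}. Lemmas~\ref{lem:wait}--\ref{lem:noise} give Theorem~\ref{thm:lower}, and Lemmas~\ref{lem:improve}--\ref{lem:tail} give Theorem~\ref{thm:upper}.

Our examples are built from two kinds of action. A $\wait$ at $s$ with \emph{rate} $\mu$ and \emph{exit distribution} $\nu$ stays at $s$ with probability $1-\mu$, and otherwise moves to a state drawn from $\nu$. A $\jump$ reaches the goal with probability at least $1/D$. When we say that a jump goes somewhere with a given probability, the remaining probability goes to the goal. We write $J_\pi(\nu):=\sum_s\nu(s)J_\pi(s)$.

\begin{lemma}\label{lem:wait}
(a) If every state has one jump and all its other actions are waits of rate at most $1/(2D)$, then the MDP lies in $\gM(D,1/2)$, and always jumping is the unique optimal policy.

(b) Take any cutoff and penalty. If $s$ has one jump and one wait, of rate $\mu>0$, put
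\[
\Gamma_\pi(s):=(1-\mu)d_\pi(s)-\mu\big(Q_\pi(s,\jump)-J_\pi(\nu)\big).
\]
Then $Q_\pi(s,\wait)-Q_\pi(s,\jump)$ equals $\Gamma_\pi(s)$ if $\pi$ jumps at $s$, and $\Gamma_\pi(s)/\mu$ if $\pi$ waits at $s$. In the second case $d_\pi(s)=\mu(J_\pi(s)-J_\pi(\nu))$.
\end{lemma}

The main example is a pair of ladders. Fix $D>e$, let $\ell:=\log D>1$, and choose $\alpha$ with
\[
\max\{1,(1-1/D)\ell\}<\alpha<\ell .
\]
Given $n$, $m$ and $T$, the \emph{ladder MDP} has blocks $B_{\sigma,i}$ of $m$ states each, for sides $\sigma\in\{0,1\}$ and levels $i=1,\dots,n$. Put $B_{\sigma,0}:=\{\tilde s\}$. A state in $B_{\sigma,i}$ has two actions:
\begin{itemize}
\item $\wait$ has rate $\mu:=n/(\alpha T)$ and exits to a uniform state of $B_{\sigma,i-1}$;
\item $\jump$ goes to a uniform state of $B_{1-\sigma,n}$ with probability $p_i:=1-D^{-i/n}$.
\end{itemize}
A policy is \emph{in phase $\sigma$} if it waits on side $\sigma$ and jumps on side $1-\sigma$, with at most $m/n^2$ exceptions in each block.

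The role of $e$ can be seen informally. In phase $\sigma$, an episode from the top of side $\sigma$ almost always times out. A state that jumps there with probability $p$ has truncated cost about $pT$. An extra step raises this cost by only $1-p$, because episodes that time out are charged $T$ in any case. The greedy step therefore accepts a delay of $T\,\mathrm dp/(1-p)$ in exchange for lowering $p$ by $\mathrm dp$. All levels accept such delays at once, and these can add up to $T\int_0^{1-1/D}\mathrm dp/(1-p)=T\log D$. If $D>e$, the second ladder now times out, and the two sides exchange roles.

\begin{lemma}\label{lem:ladder}
There are $n\ge2D$ and $c_1>0$, depending only on $D$, such that the following holds for all $m\ge1$ and all fixed cutoffs $T\ge n^2$. If $\pi$ is in phase $\sigma$, then $\|J_\pi\|_\infty\ge T/2$, and
\[
Q_\pi(s,\wait)-Q_\pi(s,\jump)\ \begin{cases}\ge c_1&\text{at every state $s$ of side }\sigma,\\ \le-c_1&\text{at every state $s$ of side }1-\sigma.\end{cases}
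\]
\end{lemma}

Taking $m=1$ already gives a cycle of exact iteration, in a two-action MDP whose size does not depend on $T$. Sampling noise could destroy this cycle when $N$ is of order $T^2$ or smaller. In that range we use a second example, in which the noise itself keeps the policy improper.

\begin{lemma}\label{lem:noise}
For every $C_1>0$ there are $A\ge2$ and $c_2>0$ such that, for every $m\ge1$, there are an MDP in $\gM(2,1/2)$, with $2m$ states and at most $A$ actions per state, and an initial policy, with the following property. For every fixed cutoff $T\ge2$, every $N\le C_1T^2$ and every $L$, the output of Algorithm~\ref{alg:mces} is improper with probability at least $1-2Le^{-c_2m}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $n$ and $c_1$ from Lemma~\ref{lem:ladder}. Set $T_0:=n^2$, $C_1:=n^2/c_1^2$ and $m:=\lfloor S/(2n+2)\rfloor$. Form the disjoint union of the ladder MDP and the MDP of Lemma~\ref{lem:noise}, with a common goal. Pad it to $S$ states with states that terminate at once. Since $\mu\le1/n\le1/(2D)$, Lemma~\ref{lem:wait}(a) shows that the result lies in $\gM(D,1/2)$. Start the ladders in phase $0$ and the second component as in Lemma~\ref{lem:noise}.

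If $N\le C_1T^2$, then $\|v_{\pi_L}\|_\infty=\infty$ with probability at least $1-2Le^{-c_2m}$.

Let $N>C_1T^2$, and condition on the past, with $\pi_k$ in phase $\sigma$. Returns lie in $[0,T]$, so $\hat Q(s,\wait)-\hat Q(s,\jump)$ has variance at most $T^2/(2N)$. By Chebyshev's inequality, it fails to have the strict sign given by Lemma~\ref{lem:ladder} with probability at most $T^2/(2Nc_1^2)\le1/(2n^2)$. These failures are independent across states. By Hoeffding's inequality, a given block has more than $m/n^2$ of them with probability at most $e^{-m/(2n^4)}$. Hence $\pi_{k+1}$ is in phase $1-\sigma$ except with probability $2ne^{-m/(2n^4)}$. A union bound over $k$ shows that $\|v_{\pi_L}\|_\infty\ge\|J_{\pi_L}\|_\infty\ge T/2$ except with probability $2nLe^{-m/(2n^4)}$.

Both failure probabilities are at most $Le^{-cS}$ if $c$ is small and $S_0$ is large in terms of $D$.
\end{proof}

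\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Take the constants above and $g:=3^{-T_0}$. If $T\ge T_0$, then $T/2>D$, and Theorem~\ref{thm:lower} bounds the success probability by $Le^{-cS}$.

It remains to exclude $T<T_0$. Let a state $u$ terminate with probability $2/3$ and otherwise stay. For $1\le j\le T_0$, let $u_j$ terminate with probability $2/3$ and otherwise move to $u_{j-1}$, where $u_0:=\tilde s$. Give each remaining state two actions, one leading to $u$ and one to $u_{T_0}$. This MDP has diameter at most $5/2$ and gap $\frac32\,3^{-T_0}$. The two actions have the same law of truncated returns, so the law of the output does not depend on how they are labeled. For some labeling, the success probability is therefore at most $2^{-(S-T_0-1)}<1/2$.
\end{proof}

We turn to the upper bound. Call $\pi'$ \emph{$\epsilon$-greedy} for $\pi$ if $Q_\pi(s,\pi'(s))\le\min_aQ_\pi(s,a)+\epsilon$ for all $s$. The ladders show that a greedy step can increase the truncated cost. The next lemma shows that the policy improvement theorem survives up to the factor $\Lambda$.

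\begin{lemma}\label{lem:improve}
Use a fixed or geometric cutoff with mean $T$, and let $\pi'$ be $\epsilon$-greedy for $\pi$, with $\epsilon<1$.
\begin{enumerate}
\item[(a)] $d_\pi\ge1-J_\pi/T$.
\item[(b)] $(1-\epsilon)J_{\pi'}\le\Lambda(1+P_\star J_\pi)$.
\item[(c)] If $d_\pi\ge1-\omega$ with $\omega<1$, then $(1-\omega)v_\pi\le J_\pi$. If moreover $\omega+\epsilon<1$, then $(1-\omega-\epsilon)v_{\pi'}\le1+P_\star J_\pi$.
\end{enumerate}
\end{lemma}

We measure progress relative to $v_\star$. For a nonnegative vector $u$, let $\ex(u)$ be the least $x\ge0$ with $u\le(1+x)v_\star$.

\begin{lemma}\label{lem:contract}
Suppose that the diameter is at most $D$, that $\lambda\ge1$, that $z:=1-\lambda(1-1/D)>0$, and that $0\le\omega\le z/2$. If $(1-\omega)u'\le\lambda(1+P_\star u)$, then
\[
\ex(u')\le2(\lambda-1+\omega)+(1-z/2)\ex(u).
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
(a) If $\|v_\pi\|_\infty\le B$, then $\sP(\tau^\pi_s>t)\le e^{1-t/B}$ for all states $s$ and integers $t\ge0$.

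(b) There is an absolute constant $C_0$ such that the following holds for fixed and geometric cutoffs and $\rho,\delta\in(0,1)$. If $N\ge C_0\rho^{-2}\log(2SA/\delta)$, then, conditionally on the past, $\pi_{k+1}$ is $\rho\|J_{\pi_k}\|_\infty$-greedy for $\pi_k$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $J_k:=J_{\pi_k}$, $x_k:=\ex(J_k)$ and $\epsilon_k:=\zeta\|J_k\|_\infty/(4T)$, and take $C:=16C_0$. By Lemma~\ref{lem:tail}(b), with probability at least $1-\delta$ the policy $\pi_{k+1}$ is $\epsilon_k$-greedy for $\pi_k$ for all $k<L$. Under exact iteration this always holds. We work on this event.

Since $J_k\le T$ and $v_\star\ge1$, we have $x_k\le T$ and $\epsilon_k\le\zeta/4$. In both cases of the theorem, $\zeta\le1/D$ and $\Lambda-1\le2/D$. Lemmas~\ref{lem:improve}(b) and~\ref{lem:contract} give
\[
x_{k+1}\le\frac5D+\Big(1-\frac\zeta2\Big)x_k,\qquad\text{and so}\qquad x_k\le\frac{10}{\zeta D}+Te^{-k\zeta/2}.
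\]
For $k\ge k_1:=\lceil2\zeta^{-1}\log T\rceil$ it follows that $\|J_k\|_\infty\le2D+10/\zeta\le12/\zeta$.

Put $\theta:=1/(\zeta T)\le g/(250D)$. For $k\ge k_1$ we now have $\epsilon_k\le3/T\le3\theta/D$, and Lemma~\ref{lem:improve}(a) gives $d_{\pi_k}\ge1-12\theta$. Consequently
\[
(1-45\theta/D)\,J_{k+1}\le1+P_\star J_k .
\]
For a geometric cutoff this follows from Lemma~\ref{lem:improve}(b). For a fixed cutoff it follows from Lemma~\ref{lem:improve}(c), from (\ref{eq:d}), and from $D<3$. Lemma~\ref{lem:contract} with $\lambda=1$ gives $x_{k+1}\le90\theta/D+(1-\frac1{2D})x_k$. As $L-k_1\ge4D\log T$, we obtain $x_L\le180\theta+1/T\le181\theta$. By Lemma~\ref{lem:improve}(c),
\[
v_{\pi_L}-v_\star\le\Big(\frac{1+181\theta}{1-12\theta}-1\Big)v_\star<250\,\theta D\le g,
\]
and (\ref{eq:gap}) completes the proof.
\end{proof}

We remark that the factor $e/(e-1)$ in Lemma~\ref{lem:improve}(b) is optimal. With a smaller factor, Lemma~\ref{lem:contract} would eventually bound $\|J_{\pi_k}\|_\infty$ independently of $T$ under exact iteration for some $D>e$, contradicting Lemma~\ref{lem:ladder}.

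\subsection{Other Cutoff Rules}\label{sec:other}
One might attribute Theorem~\ref{thm:lower} to the abruptness of a fixed cutoff, or to the absence of a penalty. We now rule out both explanations. A \emph{rule} is a pair $(\xi,\beta)$, where $\xi$ is a positive random variable with finite mean and $\beta\ge0$. If $\beta>0$, we also require $\sP(\xi<x)=\gO(x)$ as $x\to0$. At scale $T$, the rule uses $\kappa=\lfloor T\xi\rfloor$ and $F=\beta T$. It is \emph{safe} if, for all $D$ and $g$, there is $T_0$ such that at every scale $T\ge T_0$ exact iteration is eventually optimal, on every MDP in $\gM(D,g)$ and from every initial policy.

\begin{theorem}\label{thm:memoryless}
A rule $(\xi,\beta)$ is safe if and only if $\xi$ is exponentially distributed. For every other rule there are $D$ and $S$ such that, for all large $T$, exact iteration alternates between two policies with $\|v_\pi\|_\infty\ge T$ on some two-action MDP in $\gM(D,1/2)$ with $S$ states.
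\end{theorem}

Let $\varphi(x):=\E\min(x,\xi)+\beta\,\sP(\xi<x)$. This function is bounded, nondecreasing, and strictly increasing near zero. Let $G_j$ be a sum of $j$ independent exponential variables with mean one, with $G_0=0$. Put $f_j:=\E\varphi(G_j)$ and $b_j:=f_j-f_{j-1}>0$. The following lemma is also proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:erlang}
If $\xi$ is not exponential, then $b_i^2\ne b_{i-1}b_{i+1}$ for some $i\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
If $\xi$ is exponential, then $\kappa$ is geometric, with a mean $T'$ that tends to infinity with $T$. We have $\phi(t)=(T'+\beta T)\,\sP(\kappa<t)$, so the penalty only multiplies $Q_\pi$ by a constant. Theorem~\ref{thm:upper} shows that the rule is safe.

Suppose that $\xi$ is not exponential, and take $i$ from Lemma~\ref{lem:erlang}. All limits below are as $T\to\infty$. We have $|\phi(t)-T\varphi(t/T)|\le1$ for integers $t$, and $\phi(1)\le C_2$ for a constant $C_2$. If $\tau^\pi_s/T$ converges in law to a variable $Z$ with a density, then $J_\pi(s)/T\to\E\varphi(Z)$, because $\varphi$ is bounded and has countably many discontinuities.

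We first find two states with the same limiting cost and different prices for a step. Let $x_0:=\tilde s$. For $1\le j\le i$, give a state $x_j$ a wait of rate $1/T$ that exits to $x_{j-1}$. Give a state $y$ a wait of rate $1/T$ that exits to $x_i$ with probability $\lambda:=b_i/(b_i+b_{i+1})$ and to $x_{i-2}$ otherwise. Call these $i+1$ states the base. If $\pi$ waits throughout the base, then
\[
J_\pi(x_j)/T\to f_j,\qquad J_\pi(y)/T\to\lambda f_{i+1}+(1-\lambda)f_{i-1}=f_i .
\]
By the last identity of Lemma~\ref{lem:wait}(b),
\[
d_\pi(x_i)\to b_i,\qquad d_\pi(y)\to\lambda b_{i+1}+(1-\lambda)b_{i-1}=b_i+\frac{b_{i-1}b_{i+1}-b_i^2}{b_i+b_{i+1}}\ne b_i .
\]
Name these two states $y_-$ and $y_+$ so that the two limits satisfy $d_-<d_+$. The exit distribution $\nu$ of $y_+$ has $J_\pi(\nu)/T\to f_i-d_+$.

Fix $r\in(d_-/d_+,1)$. Add states $z_1,z_2$, each with a wait of rate $r/T$ and exit distribution $\nu$. If $z_1$ and the base wait, then $J_\pi(z_1)/T$ tends to a limit $f^+$. We have $f^+>f_i$, because $z_1$ is a slowed copy of $y_+$. Choose $p\in(0,1)$ so close to one that
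\begin{equation}\label{eq:p}
p(f^++pf_i)/2>f_i\qquad\text{and}\qquad(1-p)(C_2+f_i)<rd_+-d_- .
\end{equation}
The jump at $z_1$ or $z_2$ goes to $y_-$ with probability $p$. The jump at a base state goes to each of $z_1,z_2$ with probability $p/2$. For large $T$ the MDP lies in $\gM(D,1/2)$ with $D:=1/(1-p)$, by Lemma~\ref{lem:wait}(a).

Let $\pi$ jump at $z_2$ and wait everywhere else. We find the greedy actions for large $T$.
\begin{itemize}
\item At a base state, $\limsup Q_\pi(s,\wait)/T\le f_i$ and $Q_\pi(s,\jump)/T\to p(f^++pf_i)/2$. By (\ref{eq:p}), waiting is preferred.
\item At $z_1$, the two limits are $f^+$ and $pf_i$, so jumping is preferred.
\item At $z_2$, write $\tau:=\tau^\pi_{y_-}$. Then $d_\pi(z_2)=(1-p)\phi(1)+p\,\E[\phi(\tau+1)-\phi(\tau)]$. Conditioning on the first step at $y_-$ gives $d_\pi(y_-)\ge(1-1/T)\,\E[\phi(\tau+1)-\phi(\tau)]$. Hence, by (\ref{eq:p}),
\[
\limsup\Gamma_\pi(z_2)\le(1-p)C_2+d_--r\big(pf_i-f_i+d_+\big)<0,
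\]
and waiting is preferred.
\end{itemize}
The next policy is thus $\pi$ with the roles of $z_1$ and $z_2$ exchanged. By symmetry the two policies alternate forever. Both have $v_\pi(x_1)=T$.
\end{proof}

All these preferences are strict. So for each $L$, Algorithm~\ref{alg:mces} follows the same cycle with probability tending to one as $N\to\infty$.

\subsection{Comparison with Existing Results and the Proper Setting}
Suppose now, as \citet{chen2024} do, that all policies are proper, and let $W\ge\max_\pi\|v_\pi\|_\infty$. This maximum is the quantity $\|w\|_\infty$ of their paper. The direct way to accommodate a fixed cutoff in their argument is to make the truncation bias smaller than the all-policy gap $\Delta$, which leads to $T$ of order $W\log(W/\Delta)$. On the other hand, $T$ of order $D\log(D/\Delta_\star)$ is enough to evaluate the optimal policy accurately. The true requirement differs from both.

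\begin{theorem}\label{thm:length}
There is an absolute constant $D_0$ such that the following holds for $D\ge D_0$ and $W\ge16D$. Consider exact iteration with a fixed cutoff $T$, on the MDPs in $\gM(D,1/2)$ with $\max_\pi\|v_\pi\|_\infty\le W$.
\begin{enumerate}
\item[(a)] If $T\ge W(\log D+3)$, it is eventually optimal on all of them, from every initial policy.
\item[(b)] If $8D\log D\le T\le W(\log D-6)$, it alternates between two suboptimal policies on one of them with four states and two actions.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (\ref{eq:d}) and Lemma~\ref{lem:tail}(a), every policy has $d_\pi\ge1-\omega$ with $\omega:=e^{-2}/D$. Lemma~\ref{lem:improve}(c) gives $(1-\omega)v_{\pi_{k+1}}\le1+P_\star v_{\pi_k}$. By Lemma~\ref{lem:contract}, $\limsup_k\ex(v_{\pi_k})\le4\omega D<1$, so eventually $\|v_{\pi_k}\|_\infty\le2D$. From then on the same argument applies with $\omega':=e^{1-T/(2D)}\le e^{-23}D^{-8}$. It gives $\limsup_k\|v_{\pi_k}-v_\star\|_\infty\le4\omega'D^2<1/2$, and (\ref{eq:gap}) applies.

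(b) Put $\epsilon:=100/D$, $\ell:=\log(1/\epsilon)\ge\log D-5$ and $p:=1-1/D=1-0.01\epsilon$. Define $V$ by $(1-1/V)^T=\epsilon$, and let $U:=(1-0.75\epsilon)V/2$. Then $T/\ell\le V\le T/\ell+1$, so $V\ge8D$ and $\epsilon V\ge800$. The MDP is the following.
\begin{center}
\begin{tabular}{c|c|c|l}
state & rate of $\wait$ & exit of $\wait$ & $\jump$\\\hline
$x$ & $1/U$ & $\tilde s$ & to $y$ with probability $1/2+\epsilon$\\
$y$ & $1/V$ & $\tilde s$ & to each of $z_1,z_2$ with probability $p/2$\\
$z_1,z_2$ & $1/U$ & $x$ & to $y$ with probability $p$
\end{tabular}
\end{center}
For large $D_0$ it lies in $\gM(D,1/2)$, by Lemma~\ref{lem:wait}(a).

We check the bound $W$. Since $T\le W(\ell-1)$, $\epsilon W\ge1$ and $3\epsilon\ell\le1$, we have $V\le(1-2\epsilon)W$. Let $h(x):=W-U$, and $h:=W$ at the other three states. Then $1+\sum_{s'}p(s'|s,a)h(s')\le h(s)$ for all $(s,a)$. For the waits this follows from $W\ge V\ge2U$. For the jumps at $y,z_1,z_2$ it follows from $W\ge D$. For the jump at $x$ it follows from $U+1\le V/2\le(1/2-\epsilon)W$. Iterating gives $v_\pi\le h\le W$ for every $\pi$.

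Let $\pi$ jump at $z_2$ and wait elsewhere. Then $J_\pi(y)=(1-\epsilon)V$, $J_\pi(x)\le U$, and
\[
J_\pi(z_2)\ge Q_\pi(z_2,\jump)=p(1-\epsilon)V\ge(1-1.01\epsilon)V .
\]
The time $\tau$ from $z_1$ is a sum of two geometric variables with mean $U$. Using $1-1/U\le(1-1/V)^2$ and $T/U\le3\ell$, we get
\[
\sP(\tau>T)\le(1+2T/U)(1-1/U)^T\le(1+6\ell)\epsilon^2\le0.01\epsilon .
\]
Thus $J_\pi(z_1)\ge2U(1-\sP(\tau>T))\ge(1-0.76\epsilon)V$. The greedy actions are as follows.
\begin{itemize}
\item At $x$: $Q_\pi(x,\jump)=(1/2+\epsilon)(1-\epsilon)V>V/2>Q_\pi(x,\wait)$.
\item At $y$: $Q_\pi(y,\jump)\ge p(1-0.885\epsilon)V>(1-\epsilon)V\ge Q_\pi(y,\wait)$.
\item At $z_1$: $Q_\pi(z_1,\wait)\ge J_\pi(z_1)-1\ge(1-0.77\epsilon)V>Q_\pi(z_1,\jump)$.
\item At $z_2$: we have $d_\pi(z_2)\le1-p\epsilon\le1-0.99\epsilon$, so
\[
U\,\Gamma_\pi(z_2)\le U(2-0.99\epsilon)-(1-1.01\epsilon)V\le(-0.235\epsilon+0.38\epsilon^2)V<0 .
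\]
\end{itemize}
So $x$ and $y$ keep waiting, while $z_1$ and $z_2$ exchange actions. By symmetry this repeats forever.
\end{proof}

The horizon of the slowest policy, on which the bound of \citet{chen2024} depends, is therefore unavoidable for exact iteration with a fixed cutoff. Even a cutoff that is a large constant multiple of this horizon fails when $D$ is large.

\section{Conclusion}
We studied whether truncating episodes removes the properness assumption from the finite-sample theory of MCES. With a fixed cutoff, one greedy step can inflate the truncated cost by the factor $e/(e-1)$, while the optimal dynamics contract it by $1-1/D$. The algorithm is efficient when the product of these factors is below one, and needs exponentially many iterations in the worst case when it is above one. A geometric cutoff removes the inflation, and it is the only scale family that works at every diameter.

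Our results have several limitations. The lower bounds concern the batched algorithm of \citet{chen2024} with a worst-case initial policy, and the hard MDP depends on the cutoff. They are not information-theoretic. The upper bounds are proved for unit costs and use known bounds on the diameter and the gap, and we do not claim that the power $D^7$ is optimal. Theorems~\ref{thm:memoryless} and~\ref{thm:length} are stated for exact iteration.

We leave open the boundary case $D=e$ and the value of the critical diameter for other cutoff rules. It would also be useful to know whether averaging returns across iterations, as the original MCES algorithm does, changes the threshold.

\appendix
\section{Proofs of Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:wait}}
\begin{proof}
(a) The policy that always jumps has a value $v\le D$. For a wait at $s$,
\[
1+(1-\mu)v(s)+\mu v(\nu)-v(s)\ge1-\mu D\ge1/2 .
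\]
Hence $v$ solves the Bellman equation, and every wait has gap at least $1/2$.

(b) We have $Q_\pi(s,\wait)=(1-\mu)J_\pi(s)+\mu J_\pi(\nu)$ and $J_\pi(s)=Q_\pi(s,\pi(s))+d_\pi(s)$. If $\pi$ jumps at $s$, substituting the second identity into the first gives the claim. If $\pi$ waits at $s$, the two identities give $\mu Q_\pi(s,\wait)=(1-\mu)d_\pi(s)+\mu J_\pi(\nu)$ and $d_\pi(s)=\mu(J_\pi(s)-J_\pi(\nu))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ladder}}
\begin{proof}
We take $n$ large in terms of $D$ and $\alpha$. The constants in $\gO(\cdot)$ depend only on these two numbers, and not on $T\ge n^2$, $m$, $\pi$ or the level $i$. By Lemma~\ref{lem:wait}(b) and $\mu\le1$, it suffices to prove the two displayed inequalities for $\Gamma_\pi(s)$.

Let $X_i$ and $Y_i$ be the times to the goal from a uniform state of $B_{\sigma,i}$ and of $B_{1-\sigma,i}$, respectively. Write $\bar X_i:=\E\min(X_i,T)$ and $\bar Y_i:=\E\min(Y_i,T)$. Let $\Sigma_i$ be a sum of $i$ independent geometric variables on $\{1,2,\dots\}$ with mean $1/\mu$. It has mean $i/\mu$ and variance at most $i/\mu^2$.

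Draw in advance the state through which each block of side $\sigma$ is first entered. With probability at least $1-1/n$, the policy waits at all these states. Conditionally on this event, $X_i$ has the law of $\Sigma_i$. Since $\E\Sigma_n=\alpha T$ and $\operatorname{Var}\Sigma_n\le\alpha^2T^2/n$, Chebyshev's inequality gives
\[
h:=\sP(X_n\le T)=\gO(1/n).
\]
In particular $\|J_\pi\|_\infty\ge\bar X_n\ge(1-h)T\ge T/2$. On side $1-\sigma$, all but a fraction $n^{-2}$ of each block jumps. Using $1\le T/n^2$, we get for $0\le i\le n$
\begin{equation}\label{eq:Y}
\bar Y_i\le p_i\bar X_n+2T/n^2,\qquad\sP(Y_i\le T)\le1-p_i+\gO(1/n).
\end{equation}
The definition of $p_i$ also gives
\begin{equation}\label{eq:pi}
(1-p_i)\,\ell/n\le p_i-p_{i-1}\le\ell/n .
\end{equation}

\emph{Side $1-\sigma$.} Let $s\in B_{1-\sigma,i}$. Then $Q_\pi(s,\jump)=p_i\bar X_n$ and $J_\pi(\nu)=\bar Y_{i-1}$. By (\ref{eq:Y}), (\ref{eq:pi}) and $\mu T=n/\alpha$,
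\[
\mu\big(Q_\pi(s,\jump)-J_\pi(\nu)\big)\ge(1-p_i)\,\ell/\alpha-\gO(1/n).
\]
If $s$ jumps, then $d_\pi(s)\le1-p_i+h$. If $s$ waits, then $d_\pi(s)\le\sP(Y_{i-1}\le T)\le1-p_i+\gO(1/n)$. Since $1-p_i\ge1/D$, in both cases
\[
\Gamma_\pi(s)\le-(\ell/\alpha-1)/D+\gO(1/n).
\]

\emph{Side $\sigma$.} Let $s\in B_{\sigma,i}$ and $k:=\min(i,n/\alpha)\ge1$. We have $p_i\le\min(1,i\ell/n)\le k\ell/n$, because $\ell>\alpha$. By (\ref{eq:Y}),
\[
\mu Q_\pi(s,\jump)=\mu p_i\bar Y_n\le k\big(p_n\ell/\alpha+\gO(n^{-2})\big).
\]
Here $J_\pi(\nu)=\bar X_{i-1}\ge(1-1/n)\,\E\min(\Sigma_{i-1},T)$. We claim that
\begin{equation}\label{eq:slow}
(1-\mu)d_\pi(s)+\mu\bar X_{i-1}\ge k\big(1-\gO(n^{-1/4})\big).
\end{equation}
First let $i\le\sqrt n$, so that $k=i$. If $s$ jumps, then $d_\pi(s)\ge1-p_i$. If $s$ waits, then $d_\pi(s)\ge(1-1/n)\,\sP(\Sigma_i\le T)\ge(1-1/n)(1-i\alpha/n)$ by Markov's inequality. In both cases $d_\pi(s)\ge1-\gO(n^{-1/2})$. From $\min(t,T)\ge t-t^2/T$ and $\E\Sigma_{i-1}^2\le i(i-1)/\mu^2$ we also get
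\[
\mu\,\E\min(\Sigma_{i-1},T)\ge(i-1)(1-i\alpha/n).
\]
Together with $\mu\le1/n$, these bounds give (\ref{eq:slow}). Now let $i>\sqrt n$, so that $k\ge\sqrt n$ and $i\le\alpha k$. Then
\[
\mu\,\E\min(\Sigma_{i-1},T)\ge\min(i-1,n/\alpha)-\mu\sqrt{\operatorname{Var}\Sigma_{i-1}}\ge k-1-\sqrt{\alpha k},
\]
which again gives (\ref{eq:slow}). We conclude that
\[
\Gamma_\pi(s)\ge k\big(1-p_n\ell/\alpha-\gO(n^{-1/4})\big).
\]

By the choice of $\alpha$, both $(\ell/\alpha-1)/D$ and $1-p_n\ell/\alpha=1-(1-1/D)\ell/\alpha$ are positive. Let $c_1$ be half of the smaller one, and take $n$ large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
There are $m$ \emph{plain} states and $m$ \emph{eager} states. Every state has a jump, which terminates with probability $1/2$ and otherwise moves to a uniformly chosen one of the $2m$ states. A plain state has one further action and an eager state has $A-1$. All of these further actions are self-loops, that is, waits of rate zero. By Lemma~\ref{lem:wait}(a), the MDP lies in $\gM(2,1/2)$.

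For a policy, let $f_1$ and $f_2$ be the fractions of plain and of eager states that wait, and let $f:=(f_1+f_2)/2$. The policy is improper if $f>0$. We start from $f_1=0$ and $f_2=1$. It suffices to find a set $\gI$ of policies with $f>0$ that contains the initial policy, and that one iteration leaves with probability at most $2e^{-c_2m}$. The set may depend on $N$.

Let $Z$ be the time to the goal remaining after a jump. Then
\[
\sP(Z=0)=1/2,\qquad\sP(Z\ge2)\ge1/4,\qquad\sP(Z=\infty)\ge f/2 .
\]
The return of a jump has the law of $R:=\min(Z,T)$. The return of a wait has the law of $R':=\min(1+Z,T)$ at a state where the policy jumps, and equals $T$ at a state where it waits. Say that a state is \emph{forced to jump} if the estimate for its jump is strictly smaller than all its other estimates. Say that it is \emph{forced to wait} if some wait has a strictly smaller estimate than the jump. Given the current policy, these events are independent across states, and they do not depend on the tie-breaking rule.

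Let $\Phi$ be the standard normal distribution function and $\psi(\eta):=\frac12\Phi(-4\sqrt{C_1/\eta})$. Put $\eta_0:=\psi(1/4)/100$, and choose $A$ and $N_0$ so that
\[
(1-\psi(\eta_0))^{A-1}\le\frac12,\qquad\frac4{\sqrt{\eta_0N_0}}\le\min\Big\{\psi(\eta_0),\frac1{20}\Big\}.
\]
These constants depend only on $C_1$.

\emph{The case $N<N_0$.} Put $a:=8^{-N_0}$. Any state is forced to jump if all returns of its jump are $0$, which has probability at least $a$. A jumping state is forced to wait if all returns of its jump are at least $2$ and all returns of a given wait equal $1$. This also has probability at least $a$. Let
\[
\gI:=\{a^2/4\le f\le1-a/2\}.
\]
From a policy in $\gI$, the expected fractions of states forced to jump and forced to wait are at least $a$ and $a^2/2$, respectively. By Hoeffding's inequality, each fraction is at least half of its bound, except with probability $e^{-c_2m}$ for a suitable $c_2>0$. The next policy then lies in $\gI$.

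\emph{The case $N_0\le N\le C_1T^2$.} Suppose that $f\ge\eta\ge\eta_0$. Each of $R/T$ and $R'/T$ is at most $1/2$ with probability at least $1/2$, and equals $1$ with probability at least $\eta/2$. So each has variance at least $\eta/16$. We use the Berry--Esseen theorem in the following form. For $N$ independent copies of a $[0,1]$-valued variable with standard deviation $\varsigma$, the distribution function of the standardized mean is within $1/(\varsigma\sqrt N)$ of $\Phi$. Since $0\le\E R'-\E R\le1$ and $\sqrt N/T\le\sqrt{C_1}$, the sample means $\hat R$ and $\hat R'$ satisfy
\[
\min\big\{\sP(\hat R<\E R),\ \sP(\hat R\ge\E R),\ \sP(\hat R'\ge\E R)\big\}\ge0.45,\qquad\sP(\hat R'<\E R)\ge\psi(\eta).
\]
A jumping plain state is therefore forced to jump with probability at least $0.45^2>1/5$. A waiting state is forced to jump with probability at least $1/2$, since one zero return suffices. A jumping state with $j$ waits is forced to wait with probability at least $0.4\,(1-(1-\psi(\eta))^j)$.

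Let $\gI:=\{f\ge\eta_0,\ f_1\le9/10\}$, and take a policy in $\gI$. The expected fraction of plain states forced to jump is at least $1/5$. The expected fraction of all states forced to wait is at least $2\eta_0$, as the following two cases show.
\begin{itemize}
\item If $f_2\le1/2$, at least a quarter of all states are eager and jumping. Each is forced to wait with probability at least $1/5$, and $1/20\ge2\eta_0$.
\item If $f_2>1/2$, then $f>1/4$. At least $1/20$ of all states are plain and jumping. Each is forced to wait with probability at least $0.4\,\psi(1/4)=40\eta_0$.
\end{itemize}
Hoeffding's inequality again shows that the next policy lies in $\gI$ except with probability $2e^{-c_2m}$, after decreasing $c_2$ if necessary.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:improve}}
\begin{proof}
(a) For a fixed cutoff, $J_\pi(s)\ge T\,\sP(\tau^\pi_s>T)=T(1-d_\pi(s))$. For a geometric cutoff, $\phi(t)=T(1-\gamma^t)$ and $d_\pi(s)=\E\gamma^{\tau_s^\pi}$, so equality holds.

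(b) In both cases put $\gamma:=T/(T+1)$ and $h:=1-\epsilon+P_{\pi'}J_\pi$. Since $\pi'$ is $\epsilon$-greedy, $h\le1+P_\star J_\pi$. For the same reason and by (a),
\[
h\le1+P_\pi J_\pi=1+J_\pi-d_\pi\le J_\pi/\gamma .
\]
Thus $h\ge1-\epsilon+\gamma P_{\pi'}h$. Iterating and using $h\ge0$, we get
\[
h(s)\ge(1-\epsilon)\sum_{t\ge0}\gamma^t\,\sP(\tau_s^{\pi'}>t)=(1-\epsilon)(T+1)\,\E\big[1-\gamma^{\tau_s^{\pi'}}\big].
\]
For a geometric cutoff the right side is at least $(1-\epsilon)J_{\pi'}(s)$. For a fixed cutoff, since $1-\gamma^t$ is concave and increasing in $t$,
\[
(T+1)(1-\gamma^t)\ge(1-\gamma^{T+1})\min(t,T+1)\ge(1-e^{-1})\min(t,T),
\]
so the right side is at least $(1-\epsilon)J_{\pi'}(s)/\Lambda$.

(c) Iterating $J_\pi\ge1-\omega+P_\pi J_\pi$ gives the first claim. For the second, put $h:=1-\omega-\epsilon+P_{\pi'}J_\pi$. Then $h\le1+P_\star J_\pi$ and $h\le1-\omega+J_\pi-d_\pi\le J_\pi$. Hence $h\ge1-\omega-\epsilon+P_{\pi'}h$, and iterating gives $h\ge(1-\omega-\epsilon)v_{\pi'}$.
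\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}
\begin{proof}
Let $x:=\ex(u)$. Since $P_\star v_\star=v_\star-1\le(1-1/D)v_\star$, we have $1+P_\star u\le(1+(1-1/D)x)v_\star$. Therefore
\[
\ex(u')\le\frac{\lambda-1+\omega}{1-\omega}+\frac{1-z}{1-\omega}\,x .
\]
The claim follows from $\omega\le z/2\le1/2$ and $1-z\le(1-z/2)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
We use a standard residual-life argument. Let $X$ be a nonnegative integer variable, let $H(t):=\E(X-t)_+$, and suppose that $H(t)\le B\,\sP(X>t)$ for all integers $t\ge0$, where $B\ge1$. Then $H(t)-H(t+1)=\sP(X>t)\ge H(t)/B$, so $H(t)\le Be^{-t/B}$. For $t\ge b:=\lfloor B\rfloor$ we have $(b+1)\,\sP(X>t)\le H(t-b)$. This gives
\begin{equation}\label{eq:tail}
\sP(X>t)\le e^{1-t/B},
\end{equation}
which is trivial for $t<b$. Part (a) follows by the Markov property.

For (b), let $R$ be a return under $\pi=\pi_k$. Given $R>t$, the remaining allowance $\kappa-t$ is at most $T$ for a fixed cutoff, and has the law of $1+\kappa$ for a geometric cutoff. So (\ref{eq:tail}) holds for $R$ with $B:=1+\|J_\pi\|_\infty$. Since $J_\pi\ge\phi(1)\ge1/2$ on $\gS'$, we have $B\le3\|J_\pi\|_\infty$. By Bernstein's inequality for subexponential variables \citep[Section 2.8]{vershynin2018}, the mean of $N$ independent copies of a variable satisfying (\ref{eq:tail}) deviates from its expectation by more than $xB$ with probability at most $2e^{-c_0Nx^2}$. Here $x\in(0,1]$ and $c_0>0$ is absolute. Take $x=\rho/6$ and a union bound over state-action pairs. With probability at least $1-\delta$, all estimates are then within $\rho\|J_\pi\|_\infty/2$ of $Q_\pi$, which proves the claim.
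\end{proof}

\subsection{Proof of Lemma~\ref{lem:erlang}}
\begin{proof}
Suppose that $b_i^2=b_{i-1}b_{i+1}$ for all $i\ge2$. Then $(b_j)_{j\ge1}$ is a positive geometric sequence, and it is summable because $\varphi$ is bounded. So there are $a,\theta>0$ with
\[
f_j=a\big(1-(1+\theta)^{-j}\big)=\E\big[a(1-e^{-\theta G_j})\big]\qquad\text{for all }j\ge1 .
\]
The bounded function $\chi(x):=\varphi(x)-a(1-e^{-\theta x})$ thus satisfies $\int_0^\infty\chi(x)x^{j-1}e^{-x}\,\mathrm dx=0$ for all $j\ge1$. Its Laplace transform is analytic on the right half-plane and vanishes at $1$ with all its derivatives. Hence $\chi=0$ almost everywhere.

The function $u(x):=\E\min(x,\xi)$ is bounded and absolutely continuous, with $u'(x)=\sP(\xi>x)$ almost everywhere. We have shown that $u+\beta(1-u')=a(1-e^{-\theta x})$ almost everywhere. One solution of this equation is $a-\beta-ae^{-\theta x}/(1+\beta\theta)$. If $\beta=0$, it equals $u$. If $\beta>0$, it differs from $u$ by a multiple of $e^{x/\beta}$, which must vanish because $u$ is bounded. So $\sP(\xi>x)$ is proportional to $e^{-\theta x}$, and since $\xi>0$, the variable $\xi$ is exponential.
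\end{proof}

\end{document}
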